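# Tight Approximation Bounds for Coverage-based Outlier Explanation under Randomized Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of outliers can be explained by choosing tags that cover the outliers and avoid the normal instances. Wu, Akoglu and Davidson formalized this task as weighted cross coverage minimization (WCCM) and left a wide gap between their algorithm and their hardness results. We study the best polynomial-time ratio in terms of the number of outliers $o$, the weight $\lambda\ge1$ of an unexplained outlier, and the length $\theta$ of an optimal description. The answer is governed by

$$\Gamma=\theta\log\Big(1+\frac{o}{\theta}\min\Big\{1,\frac{\lambda}{\log o}\Big\}\Big).$$

For every fixed $\epsilon>0$, ratio $2+\epsilon\Gamma$ is achievable in polynomial time, with any number of outlier groups. Under randomized Gap-ETH, and for $2^{(\log\log o)^3}\le\theta\le o$, the coefficient $\epsilon$ cannot tend to zero with $o$, even for one group. With no restriction on length, the threshold under this hypothesis is therefore $o/\log o$ for unit weights and $o$ for large weights.

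## 1 Introduction

Outlier explanation starts from data whose outliers are already known and asks what sets them apart. In the model of Wu, Akoglu and Davidson [22], each instance exhibits some of $d$ tags, and a description is a set of tags. Their formulation WCCM charges $1$ for each covered normal instance and $\lambda$ for each uncovered outlier. Their budgeted formulation BCCM minimizes the number of covered normal instances under limits on length and on uncovered outliers.

**The Need for Tight Bounds.** The guarantee stated in [22] is $d\ln o$. Its proof multiplies two losses. A normal instance may be counted once for every selected tag, which costs a factor of the description length, bounded there by $d$. Greedy set cover then costs a factor of $\ln o$. The hardness given there in terms of $o$ is only $2^{\log^{1-\epsilon}o}$. Outliers are few and useful descriptions are short, whereas rule mining can produce very many tags. It is thus natural to ask how good a ratio can be if it does not depend on $d$, and whether the two losses must multiply.

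**Method of Proof.** We encode a formula so that each outlier can be covered in many ways. If the formula is satisfiable, all outliers can share the same $q$ normal instances. If it is far from satisfiable, covering any $j$ outliers costs $\Omega(jq)$ normal instances, even when there are $2^{\Omega(q)}$ outliers. To obtain this, we append free bits to the partial assignments and intersect their consistency graph with a random graph. One global solution survives, but many unrelated local solutions can no longer reuse the same vertices. Composing this construction with set cover multiplies the two gaps.

The paper makes three contributions.

- Under randomized Gap-ETH, we prove that WCCM has no polynomial-time ratio asymptotically below $\Gamma$, for $\lambda\ge1$ and $2^{(\log\log o)^3}\le\theta\le o$. Under randomized ETH, the bound holds up to a factor $(\log o)^\delta$ for any $\delta>0$.
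- We match the bound with a $(2+\epsilon\Gamma)$-approximation that also handles multiple outlier groups.
- Under randomized Gap-ETH, we show that BCCM and red-blue set cover have no ratio sublinear in $o$, even for algorithms that are fixed-parameter tractable in $o$.

## 2 Related Work

WCCM with $\lambda=1$ is Miettinen's positive-negative partial set cover [18]. With very large $\lambda$ it is red-blue set cover [3, 19], with the outliers as blue elements. The hardness in [22] descends from these problems [3, 9, 18]. Chlamtáč, Makarychev and Vakilian [4] give an $\tilde O(d^{1/3})$-approximation for red-blue set cover, and $\tilde\Omega(d^{1/4-\epsilon})$ hardness under an average-case conjecture. Guruswami, Lin, Ren and Zheng [11] approximate it within $2^{\mathrm{OPT}}$ times a logarithm by merging sets with equal red parts. Our algorithm combines that idea with partial enumeration, as in [12], and Chvátal's analysis [5].

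The closest worst-case lower bound that we know is due to Dinur and Manurangsi [8]. Under ETH, they prove hardness for binary constraint satisfaction that is almost linear in the number of variables. With one blue element per constraint, this yields $o^{1/4-\epsilon}$ for red-blue set cover. We borrow their use of random subsets of a formula as local views. Manurangsi, Rubinstein and Schramm [17] obtain tight bounds for densest subgraph and related problems from a strong planted clique hypothesis. Our Lemma 5.3 is a first-moment argument of their kind, although in our reduction the random graph is only a gadget and the hardness comes from a worst-case formula.

Several other ingredients have known sources. Composition with a random-like graph goes back to Lin [14], and blocks of square-root size to birthday repetition [1]. Lemma 5.5 adapts the pivot arguments used for graph containers [13] and satisfiability testing [2]. Lemma 5.7 is the reduction of Lund and Yannakakis [15], with the parameters that we need.

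## 3 Problem Definition and Formulation

### 3.1 Notations

- $\mathcal N$ is the set of normal instances. $\mathcal O$ is the set of outliers, $o=|\mathcal O|\ge2$, and it is divided into groups $\mathcal O^{(1)},\dots,\mathcal O^{(K)}$.
- A normal instance has weight $1$, and an outlier in group $k$ has weight $\lambda^{(k)}\ge1$. We write $w(\cdot)$ for total weight and $\lambda=\max_k\lambda^{(k)}$.
- $|I|$ is the input length, and $\log$ has base two.
- $\tilde o=o\cdot\min\{1,\lambda/\log o\}$, so that $\Gamma=\theta\log(1+\tilde o/\theta)$. This quantity increases with $\theta$ and is at most $\tilde o\log e$.

### 3.2 Hypotheses

A *gap formula* with constants $\gamma_0\in(0,1)$ and $\Delta\ge2$ is a 3-CNF formula with $m$ clauses in which each variable occurs in at most $\Delta$ clauses. It is promised to be either satisfiable or *far*, meaning that every assignment falsifies at least $\gamma_0m$ clauses.

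*Randomized Gap-ETH* [7, 16] states that, for some $\gamma_0,\Delta$ and $\delta_0>0$, no bounded-error algorithm distinguishes the two cases in time $O(2^{\delta_0m})$. *Randomized ETH* makes the same assertion for ordinary 3-SAT. A randomized approximation algorithm must meet its ratio with probability at least $2/3$.

### 3.3 Weighted Cross Coverage Minimization

A *pair* $a$ consists of a tag and a group. Let $E_a$ be the outliers of that group that exhibit the tag, and let $D_a$ be all other instances that exhibit it. A description is a set $\mathcal Y$ of pairs, and its length is $|\mathcal Y|$. The multi-group problem D-WCCM of [22] minimizes

$$\operatorname{cost}(\mathcal Y)=w\Big(\bigcup_{a\in\mathcal Y}D_a\ \cup\ \Big(\mathcal O\setminus\bigcup_{a\in\mathcal Y}E_a\Big)\Big).$$

WCCM is the case $K=1$. We write $\theta\ge1$ for an upper bound on the length of some optimal description. One pair per outlier always suffices, so $\theta=o$ imposes no restriction.

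**Complexity Results.** Our main theorem is proved in Section 5.

**Theorem 3.1.** *Let $\theta(o)$ and $\lambda(o)\ge1$ be integer functions computable in time polynomial in $o$, with $2^{(\log\log o)^3}\le\theta(o)\le o$ for large $o$. Consider the WCCM instances that have weight $\lambda(o)$ and an optimal description of length at most $\theta(o)$.*

1. *Under randomized Gap-ETH, for every $C$ there is $\epsilon>0$ such that no randomized $O(|I|^C)$-time algorithm has ratio $2+\epsilon\Gamma$ on these instances.*
2. *Under randomized ETH, for every $\delta>0$, no randomized polynomial-time algorithm has ratio $2+\Gamma/(\log o)^\delta$ on these instances.*

*Both statements hold even if the ratio is required only for sufficiently large $o$.*

Theorem 4.2 achieves $2+\epsilon\Gamma$ for every fixed $\epsilon$. Under randomized Gap-ETH, the two theorems give the following thresholds.

| Length | Weight | Threshold |
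|---|---|---|
| $2^{(\log\log o)^3}\le\theta\le o^{0.99}$ | any $\lambda\ge1$ | $\theta\log o$ |
| unrestricted | $1\le\lambda\le\log o$ | $\lambda o/\log o$ |
| unrestricted | $\lambda\ge\log o$ | $o$ |

The first row shows that the losses from length and from set cover do multiply.

### 3.4 Budgeted Cross Coverage Minimization

BCCM has one outlier group. It minimizes the number of covered normal instances, using at most $\theta$ tags and leaving at most $\rho o$ outliers uncovered. With $\rho=0$ and $\theta=o$, it is red-blue set cover.

**Complexity Results.** Here hardness already appears with a constant number of outliers.

**Theorem 3.2.** *Assume randomized Gap-ETH. For every $C$ there is $\epsilon>0$ such that no randomized $O(|I|^C)$-time algorithm for BCCM achieves either of the following.*

1. *Ratio $\epsilon(1-\rho)o$ with $\theta=o$, for any one fixed choice of $\rho\in[0,1)$ and $o\ge1/(\epsilon(1-\rho))$.*
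2. *Ratio $2+\epsilon\theta\log(1+o/\theta)$ with $\rho=0$ and $\theta=\theta(o)$ as in Theorem 3.1, even if the output may have any length.*

By the first part, no algorithm with running time $T(o)|I|^{O(1)}$ has a ratio sublinear in $o$, whatever the function $T$.

## 4 Approximation Method

**Algorithm 1** Seeded-Greedy

**Input:** a D-WCCM instance and an integer $t\ge2$.

1. For each set of at most $t$ pairs, called a seed, carry out lines 2–6.
2. Let $Z$ be the union of $D_a$ over the seed.
3. Put pairs with the same residual $P=D_a\setminus Z$ into one *bundle*. It has weight $w(P)$ and covers the union of its sets $E_a$.
4. For each outlier, add a singleton set with the weight of that outlier.
5. Cover $\mathcal O$ by repeatedly choosing the bundle or singleton with least weight per newly covered outlier.
6. Record the description formed by the pairs in the chosen bundles.
7. Return the recorded description of least cost.

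Line 2 pays in advance for the instances in $Z$, and line 3 avoids paying twice for identical residuals. The description in line 6 costs at most $w(Z)$ plus the total weight chosen in line 5.

**Analysis.** Let $\mathcal Y^\star$ be an optimal description of length at most $\theta$, and put $W=\mathrm{OPT}/t$.

**Lemma 4.1.** *For some seed, $w(Z)\le\mathrm{OPT}$ and the pairs of $\mathcal Y^\star$ lie in $r\le\min\{\theta,(et)^W\}$ bundles, each of weight at most $W$.*

*Proof.* Choose $t$ pairs from $\mathcal Y^\star$, or all of them if there are fewer, each time maximizing the increase in $w(Z)$. Clearly $w(Z)\le\mathrm{OPT}$. If a residual of $\mathcal Y^\star$ still weighed more than $W$, each of the $t$ increases would have exceeded $W$, which is impossible.

All weights are at least one. Each of these residuals is therefore a subset of size at most $W$ of the at most $tW$ instances charged by $\mathcal Y^\star$. There are at most $t^W(1+1/t)^{tW}\le(et)^W$ such subsets. ∎

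**Theorem 4.2.** *Algorithm 1 runs in time $|I|^{O(t)}$ and approximates D-WCCM within $2+O(\frac{\log t}{t})\Gamma$, where the implied constant is absolute.*

*Proof.* Take the seed of Lemma 4.1. In line 5, divide the weight of each chosen set equally among its newly covered outliers, and call these shares prices. Because of the singletons, the price of an outlier is at most its weight. The outliers outside $\bigcup_{a\in\mathcal Y^\star}E_a$ thus have total price at most $\mathrm{OPT}$.

Assign every other outlier to one of the $r$ bundles that covers it. We may assume $r,W>0$, since otherwise these outliers pay nothing. While $j$ outliers assigned to a bundle are uncovered, the current price is at most $W/j$. Put $\mu=\min\{1,\lambda/W\}$. A bundle with $s$ assigned outliers accounts for a total price of at most

$$W\sum_{j=1}^s\min\{\mu,1/j\}\le W\sum_{j=1}^s\frac{2\mu}{1+\mu j}\le2W\ln(1+\mu s).$$

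By concavity, the ratio is at most $2+\frac2t\,r\log(1+\mu o/r)$.

Let $\kappa=2\log(et)$. If $W\ge(\log o)/\kappa$, then $\mu o\le\kappa\tilde o$, so

$$r\log(1+\mu o/r)\le\kappa r\log(1+\tilde o/r)\le\kappa\Gamma.$$

Otherwise $r\le\sqrt o$, and hence $\tilde o/r\ge\sqrt o/\log o$. In this case $\log(1+o)=O(\log(1+\tilde o/r))$, so $r\log(1+\mu o/r)=O(\Gamma)$. ∎

## 5 Hard Instances

Fix $\gamma_0$ and $\Delta$. Constants in this section may depend on them, and $m$ is sufficiently large. Put

$$h=\lceil\sqrt m\rceil,\qquad q=3(\Delta+1)h,\qquad\gamma=\frac{\gamma_0}{36(\Delta+1)^2},\qquad c_0=\frac{\gamma^2}{2^{24}}.$$

Note that $\gamma q^2\le\gamma_0m$. Sections 5.1–5.3 prove the following theorem. Its set $V$ will be the normal instances.

**Theorem 5.1.** *There is a constant $C_0\ge2$ with the following property. Let $p\in[q^{-1/4},1/2]$ be a power of two, let $M\le2^{c_0p^2q}$, and put $\Lambda=2^{C_0\log^2(1/p)}$. Given a gap formula, a randomized $2^{O(pm)}$-time algorithm constructs a set $V=V_1\sqcup\dots\sqcup V_q$ and families $\mathcal Q_1,\dots,\mathcal Q_M$ of subsets of $V$ such that, with probability at least $0.99$:*

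1. *If the formula is satisfiable, some set with exactly one element in each $V_b$ contains a member of every family.*
2. *If the formula is far, every $U\subseteq V$ contains members of at most $\Lambda|U|/q$ of the families.*

### 5.1 Construction

Split the variables into $3h$ *variable blocks* of size at most $h$. Two clauses clash if they touch a common variable block. Each clause clashes with fewer than $3\Delta h$ others, so greedy coloring splits the clauses into $3\Delta h$ *clause blocks* without internal clashes. A clause block has at most $3h$ clauses. Allowing empty blocks, we have $q$ blocks in all.

A *label* of a variable block is an assignment to its variables. A label of a clause block is an assignment to the variables of its clauses that satisfies those clauses. Every block has between $1$ and $2^q$ labels.

Let $V_b$ contain one vertex for every combination of a label of block $b$ and a string in $\{0,1\}^{2q}$. Then $|V_b|\le2^{3q}$ and $|V|\le2^{4q}$. Toss an independent fair coin for every pair of vertices. Two vertices are adjacent in the graph $G$ if they lie in different parts, their labels agree on common variables, and their coin shows heads. Cliques below are cliques of $G$, and so have at most $q$ vertices.

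**Lemma 5.2.** *If the formula is satisfiable, $G$ has a $q$-clique with probability tending to one. If it is far, and $X,X'\subseteq V$ each have at most one vertex per part, then at most $(1-\gamma)q^2$ pairs in $X\times X'$ are equal or adjacent.*

*Proof.* For the first claim, take the labels of a satisfying assignment and choose their strings block by block. Each of the $2^{2q}$ candidates is adjacent to all earlier choices with probability at least $2^{-q}$, independently. The process fails with probability at most $q\exp(-2^q)$.

For the second claim, extend $X$ and $X'$ to have one vertex in every part. The variable blocks of $X'$ define an assignment. For each clause that it falsifies, the label of $X$ on that clause's block disagrees with it at a variable of the clause. This gives a pair of distinct nonadjacent vertices. Different clauses give different pairs, because clause blocks have no clashes. There are at least $\gamma_0m\ge\gamma q^2$ such pairs. ∎

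The coins have a second effect. Although $G[U]$ may be dense, its large cliques lie mostly within a sparse subgraph.

**Lemma 5.3.** *With probability tending to one, for every $U\subseteq V$ of size $s\ge2$ there is a graph $H$ on $U$ with at most $10qs$ edges such that every clique in $U$ has at most $4q\log s$ edges outside $H$.*

*Proof.* For $s\ge2$ and $j\ge1$, there are at most $2^{4qs}s^{qj}$ ways to choose $U$ together with $j$ nonempty subsets of it, each of size at most $q$. If these subsets span more than $5qs+2qj\log s$ distinct pairs, they are all cliques with probability at most $2^{-5qs}s^{-2qj}$. The probability that this happens for some choice is at most $\sum_{s\ge2,\,j\ge1}2^{-q(s+j)}$, which tends to zero. Assume that it does not happen.

Start with $H$ empty. While some clique in $U$ has more than $4q\log s$ edges outside $H$, add its edges. If this ends after $j\ge1$ steps with $E$ edges, then $E>4qj\log s$. Hence $E\le5qs+2qj\log s\le5qs+E/2$, and $E\le10qs$. ∎

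Next choose $A_1,\dots,A_M\subseteq[q]$ by including each element in each set independently with probability $p$. Let $\mathcal Q_i$ consist of the cliques that have one vertex in $V_b$ for each $b\in A_i$ and no other vertices. Put

$$\beta=p\gamma/8,\qquad g=\lceil8/\beta\rceil,$$

so that $M\le2^{\beta^2q/2^{18}}\le e^{\beta q/8}$.

**Lemma 5.4.** *With probability tending to one, $pq/2\le|A_i|\le2pq$ for all $i$, and every $B\subseteq[q]$ with $|B|\ge\gamma q/4$ satisfies $|A_i\cap B|<\beta q$ for fewer than $g$ indices $i$.*

*Proof.* By the Chernoff bound, the size condition fails with probability at most $2Me^{-pq/8}$, which tends to zero. For fixed $B$, the mean of $|A_i\cap B|$ is at least $2\beta q$, so it falls below $\beta q$ with probability at most $e^{-\beta q/4}$. The second condition therefore fails with probability at most $2^qM^ge^{-g\beta q/4}\le(2/e)^q$. ∎

The algorithm aborts if some $|A_i|>2pq$. Otherwise each family is found among at most $2^{6pq^2}$ candidates, which gives the running time. The $q$-clique of Lemma 5.2 proves part 1 of Theorem 5.1. For part 2, assume that the formula is far and that the conclusions of Lemmas 5.3 and 5.4 hold.

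### 5.2 A First Bound on Sharing

For $0\le x\le\beta/2$, say that $U$ *$x$-serves* $i$ if $U$ contains a clique that meets $V_b$ for all but at most $xq$ of the blocks $b\in A_i$. Let $F(U,x)$ be the number of indices that $U$ $x$-serves. Since $|A_i|\ge\beta q$, this number is zero when $|U|<\beta q/2$. For $R\ge1$, define

$$f(R,x)=\max_{0<|U|\le Rq}\frac{q\,F(U,x)}{|U|}.$$

This function is nondecreasing in both arguments. We first prove a bound that grows with $R$.

**Lemma 5.5.** *For some constant $C_1$ and all $R\ge1$, we have $f(R,\beta/2)\le\psi(R):=2^{C_1\log^2(R/\beta)}$.*

*Proof.* Fix $U$ with $\beta q/2\le|U|\le Rq$. For a sequence $\sigma$ of vertices of $U$, let $U(\sigma)$ be the vertices of $U$ that are equal or adjacent to every term. Define

$$\Phi(\sigma)=\sum_{b=1}^q\ln\big(1+|U(\sigma)\cap V_b|\big).$$

By concavity, $0\le\Phi\le q\ln(1+R)$. Call $v\in U(\sigma)$ *sharp* if appending it to $\sigma$ lowers $\Phi$ by at least $\gamma q/4$. Let $B(\sigma)$ be the set of blocks $b$ for which every vertex of $U(\sigma)\cap V_b$ is sharp, including those for which this set is empty.

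We claim that $|B(\sigma)|\ge\gamma q/4$. Suppose not. For each $b\notin B(\sigma)$, put a non-sharp vertex of $U(\sigma)\cap V_b$ into $X$ and a uniformly random vertex of that set into $X'$. Deleting a fraction $y$ of a nonempty set $U(\sigma)\cap V_b$ lowers its term of $\Phi$ by at least $y/2$. Thus, for each $v\in X$, the expected number of vertices of $X'$ that are neither equal nor adjacent to $v$ is less than $\gamma q/2$. The expected number of equal or adjacent pairs then exceeds

$$(1-\gamma/4)(1-3\gamma/4)q^2>(1-\gamma)q^2,$$

contrary to Lemma 5.2. This proves the claim.

Say that $\sigma$ *exposes* $i$ if $|A_i\cap B(\sigma)|<\beta q$. By Lemma 5.4, each sequence exposes fewer than $g$ indices. Draw $J=\lfloor4\ln(1+R)/\gamma\rfloor$ independent uniform vertices of $U$.

Let $U$ $(\beta/2)$-serve $i$ through a clique $Q$. Suppose that a prefix $\sigma$ consists of vertices of $Q$, each sharp when drawn, and does not expose $i$. Then $Q\subseteq U(\sigma)$, and $Q$ meets at least $\beta q/2$ parts indexed by $B(\sigma)$. So $Q$ contains at least $\beta q/2$ sharp vertices. The range of $\Phi$ permits at most $J$ sharp steps, so $\sigma$ has length less than $J$. The next draw is a sharp vertex of $Q$ with probability at least $\beta/(2R)$.

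It follows that some prefix exposes $i$ with probability at least $(\beta/(2R))^J$. The $J+1$ prefixes together expose at most $(J+1)g$ indices. Hence

$$F(U,\beta/2)\le(J+1)\,g\,(2R/\beta)^J.$$

Multiplying by $q/|U|\le2/\beta$ proves the lemma. ∎

### 5.3 A Uniform Bound on Sharing

We now use Lemma 5.3 to remove the dependence on $R$.

**Lemma 5.6.** *Let $R,D\ge1$, $x\ge0$ and $\tau>0$ satisfy $x+2\tau\le\beta/2$ and $\tau^2q\ge8\log(Rq)$. Every $U$ with $|U|\le Rq$ has a subset $U'$ with $|U'|\le20|U|/D$ such that*

$$F(U,x)\le F(U',x+2\tau)+\frac{20}{\tau}\,f(D,x+2\tau)\,\frac{|U|}{q}.$$

*Proof.* We may assume $|U|\ge2$. Take $H$ from Lemma 5.3, and let $U'$ be its vertices of degree greater than $Dq$. The degree sum is at most $20q|U|$, which gives the bound on $|U'|$. For $v\in U\setminus U'$, let $U_v$ be its neighborhood in $H$.

Suppose that $U$ $x$-serves $i$ through $Q$, but $U'$ does not $(x+2\tau)$-serve $i$. Then $|Q\setminus U'|>2\tau q$. At most $4q\log(Rq)\le\tau^2q^2/2$ edges of $Q$ are outside $H$, so at most $\tau q$ vertices of $Q$ lie on more than $\tau q$ such edges. Consequently, at least $\tau q$ vertices $v\in Q\setminus U'$ satisfy

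$$|Q\setminus U_v|\le\tau q+1\le2\tau q.$$

Each of these sets $U_v$ $(x+2\tau)$-serves $i$. The number of such indices $i$ is therefore at most

$$\frac1{\tau q}\sum_{v\in U\setminus U'}F(U_v,x+2\tau)\le\frac{f(D,x+2\tau)}{\tau q^2}\sum_{v\in U\setminus U'}|U_v|\le\frac{20}{\tau}f(D,x+2\tau)\frac{|U|}q.\qquad∎$$

*Proof of Theorem 5.1, part 2.* Suppose that $x+4\tau\le\beta/2$ and $\tau^2q\ge8\log(Rq)$, and let $|U|\le Rq$. Apply Lemma 5.6 with $D=840/\tau$ to obtain $U'$ with $|U'|\le\tau|U|/42$. Apply it again to $U'$, with $x+2\tau$ and $D=\sqrt R$. The resulting subset $U''\subseteq U'$ has size at most $20|U'|/\sqrt R\le\sqrt R\,q$. Therefore

$$F(U',x+2\tau)\le\Big(1+\frac{20}\tau\Big)f(\sqrt R,x+4\tau)\frac{|U'|}q\le\frac12f(\sqrt R,x+4\tau)\frac{|U|}q.$$

Together with Lemma 5.5, this gives

$$f(R,x)\le\frac{20}\tau\,\psi(840/\tau)+\frac12f(\sqrt R,x+4\tau).\tag{5.1}$$

Set $R_1=2^{\beta^2q/2^{18}}$, $R_{j+1}=\sqrt{R_j}$ and $\tau_j=\beta/(16j^2)$. Starting from $x=0$, apply (5.1) for $j=1,\dots,\lceil\log q\rceil$. Its conditions hold for the following reasons.

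- We have $\sum_j4\tau_j\le\beta\pi^2/24<\beta/2$.
- Since $j^4\le2^{j+5}$, we have $\tau_j^2q\ge16\log R_j$.
- Since $\beta^2q=\Omega(\sqrt q)$, we have $\tau_j^2q\ge16\log q$.

After the last step $R\le2$. Hence

$$f(R_1,0)\le\psi(2)+\sum_{j\ge1}2^{1-j}\,\frac{20}{\tau_j}\,\psi(840/\tau_j)\le2^{O(\log^2(1/\beta))}\sum_{j\ge1}2^{-j+O(\log^2j)}.$$

The last series converges, so $f(R_1,0)\le\Lambda$ for a suitable $C_0$. A set that contains a member of $\mathcal Q_i$ $0$-serves $i$, which settles the case $|U|\le R_1q$. For larger $U$, we simply have $M\le R_1<|U|/q$. ∎

### 5.4 Composition with Set Cover

A Label Cover instance is a bipartite graph in which each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end.

We use the following consequence of the PCP theorem and parallel repetition [10, 20]; see [21, Section 16.4]. For some $\alpha>0$ and every integer $\ell\ge1$, a 3-CNF formula with $m$ clauses can be turned in time $m^{O(\ell)}$ into a Label Cover instance with all degrees $15^\ell$ and at most $7^\ell$ labels on each side. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $2^{-\alpha\ell}$.

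**Lemma 5.7.** *There is a constant $C_2\ge2$ with the following property. Given a 3-CNF formula with $m$ clauses and integers $L\ge1$, $\theta'\ge m^{C_2\log(2L)}$ and $o'\ge\theta'2^{C_2L}$, a randomized algorithm constructs, in time polynomial in $o'$, a system of at most $o'$ sets on exactly $o'$ elements such that:*

1. *If the formula is satisfiable, at most $\theta'$ sets cover all elements.*
2. *Otherwise, with probability at least $0.99$, every collection of at most $\theta'L/32$ sets misses at least $2^{-L-3}o'$ elements.*

*Proof.* Choose $\ell=O(\log(2L))$ with $2^{-\alpha\ell}\le1/L^2$. Take disjoint copies of the Label Cover instance so that the total number $z$ of vertices lies in $[\theta'/2,\theta']$.

Take a set $\Pi$ and an independent uniformly random subset $\Pi_y$ for each right label $y$. Consider any collection of at most $L$ of the sets $\Pi_y$ and $\Pi\setminus\Pi_y$ that does not contain both for the same $y$. It misses less than a fraction $2^{-L-1}$ of $\Pi$ with probability at most $\exp(-2^{-L}|\Pi|/8)$. There are $2^{O(\ell L)}$ collections, so for a suitable size $|\Pi|=2^{O(L)}$, none does so with probability at least $0.99$.

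Give every edge its own copy of $\Pi$, and create one set for each vertex and label. On each incident edge $e$, the set of a right label $y$ contains $\Pi_y$, and the set of a left label $y'$ contains $\Pi\setminus\Pi_{\pi_e(y')}$. A satisfying labeling gives a cover by $z$ sets.

Now suppose that the formula is unsatisfiable and at most $zL/16$ sets are chosen. At most $z/8$ vertices have more than $L/2$ chosen labels, and they touch at most a quarter of the edges. Among the other edges, those with a satisfying pair of chosen labels make up at most a quarter of all edges. Indeed, picking a random chosen label at each vertex satisfies each of them with probability at least $4/L^2$. At least half of the edges remain, and on each of them a fraction at least $2^{-L-1}$ is missed. So a fraction at least $2^{-L-2}$ of all elements is missed.

For large enough $C_2$, the numbers of sets and elements are at most $\theta'2^{C_2L}\le o'$. Replicate the elements as evenly as possible to reach exactly $o'$. This reduces the missed fraction by at most a factor of two. ∎

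*Proof of Theorem 3.1.* Take a gap formula and a power of two $p$ with $(\log m)^{-O(1)}\le p\le1/2$, to be fixed later. Put $o=2^{\lfloor c_0p^2q\rfloor}$. Then $\log o\ge c_0p^2q/2$ and $m\le\log^3o$. With $\theta=\theta(o)$ and $\lambda=\lambda(o)$, set

$$\theta'=\Big\lfloor\tfrac12\min\{\theta,\ 2^{-C_2}\tilde o\}\Big\rfloor,\qquad L=\Big\lfloor\frac1{C_2}\log\frac{\tilde o}{2\theta'}\Big\rfloor,\qquad o'=o-q.$$

We have $L\ge1$ and $\theta'2^{C_2L}\le\tilde o/2\le o'$. Also $m^{C_2\log(2L)}=2^{O((\log\log o)^2)}\le\theta'$, by the assumed lower bound on $\theta$. Thus Lemma 5.7 applies, and $\theta'+q\le\theta$.

Moreover, $\theta'L=\Omega(\Gamma)$. If $\theta\le2^{-C_2}\tilde o$, then $\theta'=\Omega(\theta)$ and $L=\Omega(\log(1+\tilde o/\theta))$. Otherwise $\theta'=\Omega(\tilde o)=\Omega(\Gamma)$.

**The instance.** Let $S_1,\dots,S_M$ be the sets of Lemma 5.7. Since $M\le o$, we can apply Theorem 5.1 to the same formula with this $M$. The normal instances are $V$. The outliers are the $o'$ elements and $q$ *guards*, one for each part of $V$. There are two kinds of tags.

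- For each $i$ and $Q\in\mathcal Q_i$, the tag $(i,Q)$ is exhibited by exactly $S_i\cup Q$.
- For each $b$ and $v\in V_b$, a guard tag is exhibited by exactly $v$ and guard $b$.

The construction takes time $2^{O(pm)}$. With probability at least $0.98$, the conclusions of Theorem 5.1 and Lemma 5.7 both hold, and we assume that they do.

**Satisfiable formulas.** Every description costs at least $q$, since for each $b$ it either misses guard $b$ or covers a vertex of $V_b$. Let $X$ be the set in part 1 of Theorem 5.1. For each $S_i$ in a cover of size at most $\theta'$, select a tag $(i,Q)$ with $Q\subseteq X$. Add the guard tags of $X$. This description covers all outliers, costs exactly $q$, and has length at most $\theta$. It is optimal, so the instance belongs to the class in the theorem.

**Far formulas.** Let a description cover the normal instances $U$. Either $|U|>\theta'Lq/(32\Lambda)$, or by Theorem 5.1 its tags $(i,Q)$ involve at most $\theta'L/32$ indices $i$. In the latter case, it misses at least $2^{-L-4}o$ outliers. Since $\lambda o\ge\tilde o\log o$ and $\tilde o\ge2\theta'4^L\ge2\theta'L2^L$, these outliers cost at least

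$$\tfrac18\,\theta'L\log o\ \ge\ \tfrac1{16}\,c_0p^2\theta'Lq.$$

We have $\Lambda\ge p^{-2}$. In both cases the cost is therefore at least $c_1\Gamma q/\Lambda$, for a constant $c_1>0$ independent of $p$, $\theta$ and $\lambda$.

**Choice of $p$.** An algorithm with ratio below $c_1\Gamma/\Lambda$ distinguishes the two cases with bounded error. Run it a constant number of times within its time bound, and accept if an output costs less than $c_1\Gamma q/\Lambda$.

For part 1, choose a constant $p$, depending on $C$, so that this takes time $O(2^{\delta_0m})$. Put $\epsilon=c_1/(2\Lambda)$. Since $\Gamma\to\infty$, we eventually have $2+\epsilon\Gamma<c_1\Gamma/\Lambda$, contradicting randomized Gap-ETH.

For part 2, we use Dinur's PCP theorem [6], in the form of [8, Theorem 6]. It turns a 3-CNF formula with $m_0$ clauses, in polynomial time, into an equisatisfiable gap formula with $m=O(m_0\log^cm_0)$ clauses, where $c,\gamma_0,\Delta$ are absolute constants. Take $p=\Theta((\log m)^{-c-1})$. A polynomial-time algorithm then gives total time $2^{O(m_0/\log m_0)}$. Here $\Lambda=2^{O((\log\log\log o)^2)}$, so eventually $2+\Gamma/(\log o)^\delta<c_1\Gamma/\Lambda$. This contradicts randomized ETH. ∎

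*Proof of Theorem 3.2.* Choose a small constant $p$ as above. For part 1, apply Theorem 5.1 with $M=o$. The normal instances are $V$ and the outliers are $1,\dots,o$. For $Q\in\mathcal Q_i$, the tag $(i,Q)$ is exhibited by $i$ and by $Q$.

For a satisfiable formula, $o$ tags cover all outliers and at most $q$ normal instances. For a far formula, covering at least $(1-\rho)o$ outliers requires covering at least $(1-\rho)oq/\Lambda$ normal instances. Checking the output of an algorithm with ratio $(1-\rho)o/(2\Lambda)$ distinguishes the cases.

For part 2, use the instance from the proof of Theorem 3.1 with $\lambda=\lceil\log o\rceil$, so that $\Gamma=\theta\log(1+o/\theta)$. For a satisfiable formula, at most $\theta$ tags cover all outliers and $q$ normal instances. For a far formula, a description of any length that covers all outliers covers at least $c_1\Gamma q/\Lambda$ normal instances. Both parts follow with $\epsilon=\min\{1,c_1\}/(2\Lambda)$. ∎

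## 6 Conclusion

Under randomized Gap-ETH, and for $2^{(\log\log o)^3}\le\theta\le o$, the approximation threshold of WCCM is $\theta\log(1+\tilde o/\theta)$. A seeded greedy method achieves every constant fraction of this ratio, up to an additive two, for any number of groups. No polynomial-time method achieves a vanishing fraction.

Three limits remain. The instances of Theorem 3.1 may have quasi-polynomially many tags in $o$, so they do not determine the best ratio as a function of $d$. The length-dependent lower bound does not cover smaller $\theta$, and some restriction is needed because constant $\theta$ permits exhaustive search. Finally, our reductions are randomized. The main obstacle to using deterministic hypotheses is an explicit graph with the properties in Lemmas 5.2 and 5.3.

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, *AM with multiple Merlins*, in CCC, 2014.

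[2] N. Alon and A. Shapira, *Testing satisfiability*, J. Algorithms, 47 (2003).

[3] R. D. Carr, S. Doddi, G. Konjevod, and M. Marathe, *On the red-blue set cover problem*, in SODA, 2000.

[4] E. Chlamtáč, Y. Makarychev, and A. Vakilian, *Approximating red-blue set cover and minimum monotone satisfying assignment*, in APPROX/RANDOM, 2023.

[5] V. Chvátal, *A greedy heuristic for the set-covering problem*, Math. Oper. Res., 4 (1979).

[6] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007).

[7] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC TR16-128, 2016.

[8] I. Dinur and P. Manurangsi, *ETH-hardness of approximating 2-CSPs and directed Steiner network*, arXiv:1805.03867, 2018.

[9] I. Dinur and S. Safra, *On the hardness of approximating label-cover*, Inf. Process. Lett., 89 (2004).

[10] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998).

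[11] V. Guruswami, B. Lin, X. Ren, and X. Zheng, *On the approximability of parameterized minimum monotone satisfying assignment*, arXiv:2607.06852, 2026.

[12] S. Khuller, A. Moss, and J. Naor, *The budgeted maximum coverage problem*, Inf. Process. Lett., 70 (1999).

[13] D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math., 41 (1982).

[14] B. Lin, *The parameterized complexity of the k-biclique problem*, J. ACM, 65 (2018).

[15] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM, 41 (1994).

[16] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, in ICALP, 2017.

[17] P. Manurangsi, A. Rubinstein, and T. Schramm, *The strongish planted clique hypothesis and its consequences*, in ITCS, 2021.

[18] P. Miettinen, *On the positive–negative partial set cover problem*, Inf. Process. Lett., 108 (2008).

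[19] D. Peleg, *Approximation algorithms for the Label-Cover-MAX and red-blue set cover problems*, J. Discrete Algorithms, 5 (2007).

[20] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998).

[21] D. P. Williamson and D. B. Shmoys, *The Design of Approximation Algorithms*, Cambridge University Press, 2011.

[22] Y. Wu, L. Akoglu, and I. Davidson, *Coverage-based outlier explanation*, arXiv preprint, November 2019.
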